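# The Margin Perceptron with Unlearning and Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We equip the Margin Perceptron with Unlearning (MPU) of Panagiotakopoulos and Tsampouka with a mechanism of screening, which decides when a pattern is presented. Let $K=R^2/(\epsilon\gamma_{\rm d}^2)$, where $R$ bounds the lengths of the patterns and $\gamma_{\rm d}$ is the maximum margin. The original guarantee for reaching a fraction $1-\epsilon$ of $\gamma_{\rm d}$ is $O(K/\epsilon)$ updates, each of which may cost an epoch. With screening, $O(K)$ updates and, up to logarithms, $K^{1/4}$ epochs suffice. The earlier bounds on the number of epochs, including those of accelerated methods, grow at least like $K^{1/3}$. We prove that the exponent $1/4$ is optimal for randomised algorithms which access the data through epochs and a limited number of single patterns. The improvement extends to the 1-norm soft margin problem.

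## 1. Introduction

Training a Support Vector Machine (SVM) means finding the hyperplane of maximum margin or, if errors are tolerated, minimising a soft margin objective (Cortes & Vapnik, 1995). Perceptron-like algorithms do this with two operations on the data. They take inner products of a vector with the patterns, and they add a selected pattern to the weight vector. On a large dataset the search is far more expensive than the update. We therefore count both the updates and the *epochs*, an epoch being the computation of the inner products of one vector with all $N$ patterns. Below, $1-\epsilon$ is the required fraction of the maximum margin $\gamma_{\rm d}$, $R$ bounds the lengths of the patterns, $K=R^2/(\epsilon\gamma_{\rm d}^2)$, and $\tilde O$ hides logarithms.

Aggressive ROMMA (Li & Long, 2002) and ALMA (Gentile, 2001) need $O(K/\epsilon)$ updates. Panagiotakopoulos & Tsampouka (2010) obtained the same order for the classical Perceptron with margin by letting it subtract patterns that have become very well classified. Their Margin Perceptron with Unlearning (MPU) also solves the 1-norm soft margin problem. The algorithm of Gilbert (1966), which always selects the worst pattern, makes the optimal number $O(K)$ of updates (Gärtner & Jaggi, 2009), but spends an epoch on each. The sublinear Perceptron (Clarkson et al., 2012) uses $\tilde O(K/\epsilon)$ epochs of a cheap kind, each reading one feature of all patterns.

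Several methods save epochs. Accelerated gradient methods need $\tilde O(K^{1/2})$ (Ji et al., 2021), and have a similar rate for the soft margin (Zhang et al., 2010). Ball acceleration needs $\tilde O((K/\epsilon)^{1/3})$ epochs and $\tilde O(K/\epsilon)$ single patterns (Carmon et al., 2021; Asi et al., 2021). Karmarkar et al. (2026a; 2026b) reach the same number of epochs using only products with the data matrix and its transpose. In that model $\tilde\Omega((R/\gamma_{\rm d})^{2/3})$ products are necessary for deterministic algorithms (Kornowski & Shamir, 2024); see Wu & Fang (2026) for randomised lower bounds. A cube-root dependence on the accuracy is also known for the minimum enclosing ball (Carmon et al., 2024) and for quadratics on the 1-norm ball (Ouyang, 2026). We know of no earlier bound on the epochs with an exponent of $K$ below $1/3$.

Here we show that the updates of the MPU, suitably scheduled, achieve $O(K)$ updates and $\tilde O(K^{1/4})$ epochs at the same time, and that neither order can be improved. Already for constant $\epsilon$ the epochs drop from $(R/\gamma_{\rm d})^{2/3}$ to $(R/\gamma_{\rm d})^{1/2}$. The lower bounds just quoted are not contradicted, since they would charge a single pattern as much as a whole epoch. The key is a consequence of unlearning: the squared displacements of the weight vector over disjoint periods have a bounded sum. The time integral of the weight vector can then be extrapolated accurately from a few epochs, and a few random projections estimate the remainder.

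The closest earlier work is that of Carmon et al. (2024). From it we take the idea of correcting exact inner products by a sketch while keeping the iterates independent of the sketch. Their method reads the entries of all patterns and is tuned for running time. Our counting argument parallels that of ball acceleration (Carmon et al., 2020). We also borrow averaging (Freund & Schapire, 1999), the ratio test of active set methods (Nocedal & Wright, 2006), exponential perturbations (Kalai & Vempala, 2005) and runs of increasing accuracy (Panagiotakopoulos & Tsampouka, 2011; Braun et al., 2017).

We define the algorithm in Section 2 and prove the upper and lower bounds in Section 3. Section 4 discusses implementation and Section 5 concludes.

## 2. The Margin Perceptron Algorithm with Unlearning and Screening

Let $\boldsymbol y_1,\dots,\boldsymbol y_N\in\mathbb R^M$, $N\ge2$, be the augmented patterns multiplied by their labels, and let $R$ be a known bound on their lengths. The algorithm has two kinds of access to them.

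- In an *epoch* it chooses a vector $\boldsymbol w$ and receives $\boldsymbol w\cdot\boldsymbol y_k$ for all $k$.
- In a *fetch* it chooses $k$ and receives $\boldsymbol y_k$, which it may keep.

Only fetched patterns can take part in updates or in individual inner products.

For a penalty $0<C_{\rm p}\le\infty$ the objective and the dual Lagrangian are

$$\mathcal J(\boldsymbol w)=\tfrac12\|\boldsymbol w\|^2+C_{\rm p}\sum_k\max\{1-\boldsymbol w\cdot\boldsymbol y_k,0\},\qquad \mathcal L(\boldsymbol\alpha)=\sum_k\alpha_k-\tfrac12\Big\|\sum_k\alpha_k\boldsymbol y_k\Big\|^2,\tag{1}$$

with $\infty\cdot0=0$. By weak duality $\mathcal L(\boldsymbol\alpha)\le\mathcal J_{\rm opt}\equiv\min\mathcal J$ whenever $0\le\alpha_k\le C_{\rm p}$ for all $k$. The hard margin problem is the case $C_{\rm p}=\infty$. There we assume $\gamma_{\rm d}\equiv\max_{\|\boldsymbol u\|=1}\min_k\boldsymbol u\cdot\boldsymbol y_k>0$, so that $\mathcal J_{\rm opt}=1/(2\gamma_{\rm d}^2)$.

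The MPU keeps integer counters $0\le I_k\le I$ and the weight vector $\boldsymbol a=\sum_kI_k\boldsymbol y_k$. Its learning and unlearning updates are

$$\begin{aligned}&\boldsymbol a\leftarrow\boldsymbol a+\boldsymbol y_k,\quad I_k\leftarrow I_k+1&&\text{if }\ \boldsymbol a\cdot\boldsymbol y_k\le b\ \text{ and }\ I_k<I,\\ &\boldsymbol a\leftarrow\boldsymbol a-\boldsymbol y_k,\quad I_k\leftarrow I_k-1&&\text{if }\ \boldsymbol a\cdot\boldsymbol y_k\ge b+\delta b\ \text{ and }\ I_k>0.\end{aligned}\tag{2}$$

We apply (2) to a growing active set $\mathcal A$, outside which all counters vanish. To *settle* means to cycle through $\mathcal A$ in the order of the indices until no update is possible. In a settled state every $k\in\mathcal A$ satisfies

$$\boldsymbol a\cdot\boldsymbol y_k>b\ \text{ if }I_k<I,\qquad \boldsymbol a\cdot\boldsymbol y_k<b+\delta b\ \text{ if }I_k>0.\tag{3}$$

The run consists of stages $i=3,\dots,n$. Put $b_*=1/C_{\rm p}$ if $C_{\rm p}<\infty$ and $b_*=R^2$ otherwise. Stage $i$ uses

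$$\sigma=2^{-i},\qquad b=\min\{2^lb_*:\ l=0,1,\dots,\ \ \sigma2^lb_*\ge2R^2\},\qquad\delta b=\sigma b,\qquad I=C_{\rm p}b.\tag{4}$$

Whenever $b$ doubles, so do $\boldsymbol a$ and the counters. This change of units leaves $\boldsymbol w\equiv\boldsymbol a/b$ and $\alpha_k\equiv I_k/b$ as they were.

In each stage a clock $\tau$ runs from $0$ to $1$. It is halted during updates and runs only in settled states. We define the integrated weight vector and the *deficit* of pattern $k$ by

$$\boldsymbol s(\tau)=\int_0^\tau\boldsymbol a(\tau')\,d\tau',\qquad d_k(\tau)=b\tau-\boldsymbol s(\tau)\cdot\boldsymbol y_k.\tag{5}$$

At the start of the stage each pattern receives a tolerance $\theta_k=\delta b-\mu X_k$. Here $\mu=\delta b/\ln N$, and the $X_k$ are fresh independent exponential variables of mean $1$. Thus

$$F(x)\equiv\Pr(\theta_k\le x)=\min\{1,\ e^{x/\mu}/N\}.\tag{6}$$

An inactive pattern is *admissible* if

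$$d_k\ge\theta_k\quad\text{and}\quad\boldsymbol a\cdot\boldsymbol y_k\le b.\tag{7}$$

When this happens we wish to halt the clock, admit the pattern to $\mathcal A$ and settle. Every admission causes at least one update.

Screening detects admissible patterns without an epoch after each admission. The stages are cut into *windows*, numbered $j=1,2,\dots$ over the whole run. Suppose window $j$ opens at time $\tau_j$ with weight vector $\boldsymbol a_{(j)}$. We spend one epoch on $\boldsymbol s(\tau_j)$ and one on $\boldsymbol a_{(j)}$. Within the window this determines the deficits up to the inner products with

$$\boldsymbol r(\tau)=\boldsymbol s(\tau)-\boldsymbol s(\tau_j)-(\tau-\tau_j)\boldsymbol a_{(j)}=\int_{\tau_j}^\tau\big(\boldsymbol a(\tau')-\boldsymbol a_{(j)}\big)\,d\tau'.\tag{8}$$

To estimate those we use *probes* $\boldsymbol g_1,\boldsymbol g_2,\dots$, which are independent standard Gaussian vectors. Each probe costs one epoch and serves for the rest of the run. The estimated deficit is

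$$\hat d_k(\tau)=b\tau-\big(\boldsymbol s(\tau_j)+(\tau-\tau_j)\boldsymbol a_{(j)}\big)\cdot\boldsymbol y_k-\frac1{q_j}\sum_{l=1}^{q_j}(\boldsymbol g_l\cdot\boldsymbol r(\tau))(\boldsymbol g_l\cdot\boldsymbol y_k).\tag{9}$$

The window closes when $\tau=1$ or $\|\boldsymbol r\|=\varrho_j$, where

$$L_j=\ln(200N^2j^2),\qquad q_j=j+\lceil L_j\rceil,\qquad\varrho_j=\frac{\mu}{4R}\sqrt{\frac j{L_j}}.\tag{10}$$

**Algorithm 1** The Margin Perceptron with Unlearning and Screening

```
Input: access to the dataset, R, C_p, last stage n ≥ 3
Initialise: a = 0, all I_k = 0, empty active set, j = 0
for i = 3 to n do
    set the parameters by (4), rescale and settle
    draw the tolerances; τ = 0, s = 0
    while τ < 1 do
        j ← j + 1
        spend an epoch on s, on a, and on each new probe g_l, l ≤ q_j
        repeat
            fetch each unfetched pattern whose estimate (9) is ≥ θ_k − μ
            while some fetched pattern is admissible do
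                admit the one of least index and settle
            run the clock until a pattern has to be fetched, a fetched
                pattern is admissible, ‖r‖ = ϱ_j, or τ = 1
        until ‖r‖ = ϱ_j or τ = 1
Output: s(1)/(b − δb)
```

We write $\bar{\boldsymbol w}=\boldsymbol s(1)/(b-\delta b)$ at the end of any stage. It is a non-negative combination of patterns that have caused updates. The algorithm needs no knowledge of $\gamma_{\rm d}$ or $\mathcal J_{\rm opt}$.

## 3. Theoretical Analysis

We begin with separable data. All constants implied by $O(\cdot)$ are absolute.

**Theorem 1** *Let $0<\epsilon\le1/2$, $K=R^2/(\epsilon\gamma_{\rm d}^2)$ and $\Lambda=\ln(NK)$. Run Algorithm 1 with $C_{\rm p}=\infty$ and $n=\max\{3,\lceil\log_2(2/\epsilon)\rceil\}$. With probability at least $9/10$ all of the following hold. The number of updates satisfies*

$$t_{\rm c}\le320K,\tag{11}$$

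*the number of fetches is $O(K)$, and the number of epochs is*

$$T=O\big(K^{1/4}\Lambda^{3/4}+\Lambda\big).\tag{12}$$

*The margin $\gamma'_{\rm d}=\min_k\bar{\boldsymbol w}\cdot\boldsymbol y_k/\|\bar{\boldsymbol w}\|$ of the output and the final state obey*

$$f\equiv\frac{\gamma'_{\rm d}}{\gamma_{\rm d}}\ \ge\ \gamma'_{\rm d}\,\frac{\sum_kI_k}{\|\boldsymbol a\|}\ \ge\ 1-\epsilon.\tag{13}$$

*The first inequality in (13) is an after-running bound, valid in every run with $\gamma'_{\rm d}>0$.*

**Proof** Until the last step we allow any $C_{\rm p}\le\infty$, so that the argument serves Theorem 2 as well. The *reference run* is Algorithm 1 executed with the same tolerances but with all patterns fetched in advance. Its updates and windows do not depend on the probes. We first analyse it for arbitrary fixed tolerances, and then show that the actual run is likely to coincide with it.

*Progress within a stage.* Put $A=\sum_k\alpha_k$ and

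$$D=\Big(1+\frac\sigma2\Big)A-\tfrac12\|\boldsymbol w\|^2=\mathcal L(\boldsymbol\alpha)+\frac\sigma2A.$$

By (2) and (4), an update $\boldsymbol a\leftarrow\boldsymbol a\pm\boldsymbol y_k$ changes $b^2D$ by

$$\pm\Big(b+\frac{\delta b}2-\boldsymbol a\cdot\boldsymbol y_k\Big)-\frac{\|\boldsymbol y_k\|^2}2\ \ge\ \frac{\delta b-R^2}2\ \ge\ \frac{\delta b}4.\tag{14}$$

So each update raises $D$ by at least $\sigma/(4b)$. With $\lambda=1+\sigma/2$, weak duality gives

$$D=\lambda^2\mathcal L(\boldsymbol\alpha/\lambda)\le(1+2\sigma)\mathcal J_{\rm opt}.\tag{15}$$

In particular, settling always terminates.

Take two states of the same stage, of which the later one is settled and is marked by a prime. Expanding the square,

$$D'-D=\tfrac12\|\boldsymbol w'-\boldsymbol w\|^2+\sum_k(\alpha'_k-\alpha_k)\Big(1+\frac\sigma2-\boldsymbol w'\cdot\boldsymbol y_k\Big).$$

Only patterns active in the later state contribute to the sum. If $\alpha'_k<\alpha_k$, then $I'_k<I$ and (3) gives $\boldsymbol w'\cdot\boldsymbol y_k>1$. If $\alpha'_k>\alpha_k$, then $I'_k>0$ and (3) gives $\boldsymbol w'\cdot\boldsymbol y_k<1+\sigma$; this inequality is the contribution of unlearning. Each term of the sum is thus at least $-\frac\sigma2|\alpha'_k-\alpha_k|$. By (14) at most $4b(D'-D)/\sigma$ updates separate the two states, so $\sum_k|\alpha'_k-\alpha_k|\le4(D'-D)/\sigma$. Hence

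$$\|\boldsymbol w'-\boldsymbol w\|^2\le6(D'-D).\tag{16}$$

*Accuracy at the end of a stage.* In a settled state let $H=C_{\rm p}\sum_{k\in\mathcal A}\max\{1-\boldsymbol w\cdot\boldsymbol y_k,0\}$. By (3), an active pattern with $\boldsymbol w\cdot\boldsymbol y_k\le1$ has $\alpha_k=C_{\rm p}$, and there is no such pattern if $C_{\rm p}=\infty$. Every other pattern has $\alpha_k\boldsymbol w\cdot\boldsymbol y_k\le(1+\sigma)\alpha_k$. As in Panagiotakopoulos & Tsampouka (2010), the identity $\|\boldsymbol w\|^2=\sum_k\alpha_k\boldsymbol w\cdot\boldsymbol y_k$ then yields $\|\boldsymbol w\|^2+H\le(1+\sigma)A$. This implies $A\le2D$, and therefore

$$\tfrac12\|\boldsymbol w\|^2+H\le D+\frac\sigma2A\le(1+\sigma)D,\qquad\mathcal L(\boldsymbol\alpha)\ge(1-\sigma)D.\tag{17}$$

The derivative of $d_k$ is $b-\boldsymbol a\cdot\boldsymbol y_k$. In the reference run no pattern is admissible while the clock runs, so the deficit of an inactive pattern decreases whenever it is at least $\theta_k$. Since $d_k(0)=0$,

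$$d_k(\tau)\le\max\{\theta_k,0\}\le\delta b\qquad\text{for }0\le\tau\le\tau^k.\tag{18}$$

Here $\tau^k$ is the time at which $k$ is admitted. We put $\tau^k=0$ if it was already active and $\tau^k=1$ if it stays inactive. From (5) and (18),

$$(1-\sigma)(1-\bar{\boldsymbol w}\cdot\boldsymbol y_k)=\frac{d_k(1)}b-\sigma\le\int_{\tau^k}^1(1-\boldsymbol w\cdot\boldsymbol y_k)\,d\tau.$$

If $C_{\rm p}=\infty$ the right-hand side is non-positive, so $\bar{\boldsymbol w}\cdot\boldsymbol y_k\ge1$ for all $k$. In either case the loss term of $\mathcal J(\bar{\boldsymbol w})$ is at most $(1-\sigma)^{-1}\int_0^1H\,d\tau$. Moreover $(1-\sigma)\bar{\boldsymbol w}=\int_0^1\boldsymbol w\,d\tau$. Convexity, (17) and the monotonicity of $D$ now give

$$(1-\sigma)^2\mathcal J(\bar{\boldsymbol w})\le\int_0^1\big(\tfrac12\|\boldsymbol w\|^2+H\big)d\tau\le(1+\sigma)D_{\rm end}\le\frac{1+\sigma}{1-\sigma}\mathcal L_{\rm end},$$

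where the subscript refers to the end of the stage. Consequently

$$(1-\sigma)^4\mathcal J(\bar{\boldsymbol w})\le\mathcal L_{\rm end}\le\mathcal J_{\rm opt}.\tag{19}$$

*The number of updates.* Every stage starts with $D\ge\mathcal L(\boldsymbol\alpha)\ge(1-8\sigma)\mathcal J_{\rm opt}$. For $i=3$ this holds because $\boldsymbol\alpha=\boldsymbol0$ and $\sigma=1/8$. For $i>3$ it follows from (19) for the preceding stage, whose parameter was $2\sigma$. By (15), the total increase of $D$ in a stage satisfies

$$D_{\rm end}-D_{\rm start}\le10\sigma\mathcal J_{\rm opt}.\tag{20}$$

Let $b_i$ be the value of $b$ in stage $i$. Combining (14) and (20),

$$t_{\rm c}\le\bar t\equiv40\mathcal J_{\rm opt}\sum_{i=3}^nb_i.\tag{21}$$

*The number of epochs.* Call a window full if it closes with $\|\boldsymbol r\|=\varrho_j$. At most one window per stage is not full. If a full window has duration $h_j$ and $D$ increases by $\Delta_j$ in it, then (8) and (16) give $\varrho_j\le h_jb\sqrt{6\Delta_j}$. Suppose a stage contains $m$ full windows with $\varrho_j\ge\varrho$. Their durations sum to at most $1$, so Hölder's inequality and (20) give

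$$m\varrho^{2/3}\le(6b^2)^{1/3}\sum_jh_j^{2/3}\Delta_j^{1/3}\le\big(60\sigma b^2\mathcal J_{\rm opt}\big)^{1/3}.\tag{22}$$

As $\inf_jj/L_j>0$, the total number $W$ of windows is finite. For $W/2<j\le W$, (10) gives

$$\varrho_j^2\ge\frac{\sigma^2b^2W}{32R^2L_W\ln^2N}\ge\frac{\sigma^2b^2W}{32R^2L_W^3}.$$

By (22), stage $i$ contains at most $(1920\cdot2^iR^2\mathcal J_{\rm opt}L_W^3/W)^{1/3}$ full windows with such an index. Put $\kappa=2^nR^2\mathcal J_{\rm opt}$. Summing the geometric series over $i$,

$$W/2\le n+5\big(1920\,\kappa L_W^3/W\big)^{1/3}.$$

One of the two terms on the right is at least $W/4$, whence

$$W\le4n+63\,\kappa^{1/4}L_W^{3/4}.\tag{23}$$

If $W\le N$, then $L_W=O(\ln N)$. Otherwise $L_W=O(\ln W)$, and (23) gives $\sqrt W=O(n+\kappa^{1/4})$. In both cases $L_W=O(\Lambda')$ with $\Lambda'=\ln(N(n+\kappa))$. Allowing one last epoch to evaluate the output, we obtain

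$$T\le2W+q_W+1=O\big(n+\kappa^{1/4}\Lambda'^{3/4}+\Lambda'\big).\tag{24}$$

*Agreement of the two runs.* A chi-square variable $\chi^2_q$ exceeds $q+2\sqrt{qL}+2L$ with probability at most $e^{-L}$, and falls below $q-2\sqrt{qL}$ with probability at most $e^{-L}$ (Laurent & Massart, 2000, Lemma 1). For fixed unit vectors $\boldsymbol u,\boldsymbol v$ write

$$4(\boldsymbol g\cdot\boldsymbol u)(\boldsymbol g\cdot\boldsymbol v)=(\boldsymbol g\cdot(\boldsymbol u+\boldsymbol v))^2-(\boldsymbol g\cdot(\boldsymbol u-\boldsymbol v))^2,$$

sum over the probes, and apply the tail bounds to both sums of squares. Since $\|\boldsymbol u+\boldsymbol v\|^2+\|\boldsymbol u-\boldsymbol v\|^2=4$, it follows that for fixed $\boldsymbol r,\boldsymbol y$ and $q\ge L$,

$$\Big|\frac1q\sum_{l=1}^q(\boldsymbol g_l\cdot\boldsymbol r)(\boldsymbol g_l\cdot\boldsymbol y)-\boldsymbol r\cdot\boldsymbol y\Big|\le4\sqrt{L/q}\,\|\boldsymbol r\|\|\boldsymbol y\|\tag{25}$$

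except with probability $4e^{-L}$.

Given the tolerances, the vectors $\boldsymbol r(\tau)$ of the reference run are fixed. In window $j$, with $L=L_j$ and $q=q_j$, the right-hand side of (25) is at most $\mu$. The path $\boldsymbol r(\tau)$ starts at zero and is piecewise linear with at most $N+1$ further vertices. The error $\hat d_k-d_k$ is linear in $\boldsymbol r$, so it suffices to apply (25) at these vertices. Hence

$$|\hat d_k-d_k|\le\mu\quad\text{for all }k\text{ throughout the reference run},\tag{26}$$

except with probability $\sum_j4N(N+1)e^{-L_j}<1/20$.

Assume (26). As long as the two runs agree they compute the same estimates. An admissible pattern then has $\hat d_k\ge\theta_k-\mu$, so the actual run has fetched it and makes the same admission. By induction the two runs agree to the end.

*The number of fetches.* Call a pattern that is inactive at the start of a stage *close* in that stage if, in the reference run, $d_k(\tau)\ge\theta_k-2\mu$ for some $\tau\le\tau^k$. Under (26) only close patterns are fetched.

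Fix the stage and such an inactive $k$, and condition on the earlier stages and on the tolerances of the other patterns. Consider the reference run of this stage with $k$ barred from admission, and let $Z\ge0$ be the maximum of $d_k$ in it. The number $Z$ does not depend on $\theta_k$, and the reference run agrees with the barred run until $k$ is admitted. Therefore $k$ can be close only if $\theta_k\le Z+2\mu$. On the other hand, if $0<\theta_k<Z$ then $k$ is admitted, since otherwise (18) would fail. By (6),

$$\Pr(k\text{ is close})\le F(Z+2\mu)\le e^2F(Z)\le e^2\big(\Pr(k\text{ is admitted})+1/N\big).$$

Each admission causes an update. Summing over patterns and stages, the expected number of close patterns is at most $e^2(\bar t+n)$. By Markov's inequality their number is at most

$$150(\bar t+n),\tag{27}$$

except with probability $1/20$. Thus, with probability at least $9/10$, the actual run satisfies (19), (21) and (24), and its fetches are bounded by (27).

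*The hard margin case.* Now let $C_{\rm p}=\infty$. Then $b_i=2^{i+1}R^2$, $\mathcal J_{\rm opt}=1/(2\gamma_{\rm d}^2)$ and $2/\epsilon\le2^n\le4/\epsilon$. So $\bar t\le320K$ and $\kappa\le2K$. Also $n=O(K^{1/4})$, because $K\ge1/\epsilon$. This proves (11), (12) and the bound on the fetches.

Projecting $\boldsymbol a$ on the optimal direction gives $\|\boldsymbol a\|\ge\gamma_{\rm d}\sum_kI_k$, which yields the first inequality of (13). For the second, note that $\gamma'_{\rm d}\ge1/\|\bar{\boldsymbol w}\|$, while in the final state (19) gives

$$\frac{(\sum_kI_k)^2}{\|\boldsymbol a\|^2}=\frac{A^2}{\|\boldsymbol w\|^2}\ge2A-\|\boldsymbol w\|^2=2\mathcal L_{\rm end}\ge(1-2^{-n})^4\|\bar{\boldsymbol w}\|^2.$$

The middle term of (13) is therefore at least $(1-2^{-n})^2\ge1-\epsilon$. □

**Remark 1** If $b$ and $\delta b$ are chosen so that Theorem 1 of Panagiotakopoulos & Tsampouka (2010) guarantees the fraction $1-\epsilon$, its bound on the updates is at least $K/\epsilon$. That theorem is deterministic, holds for every order of presentation and concerns the last weight vector. We gain by choosing the order, at random, and by returning an average. Charging each doubling of the counters as $\sum_kI_k$ updates would change only the constant in (11), since $\sum_kI_k\le2bD\le3b\mathcal J_{\rm opt}$ at the end of a stage.

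**Remark 2** The order of (11) is optimal, by a standard example (cf. Gärtner & Jaggi, 2009). Take $\boldsymbol y_k=\gamma\boldsymbol e_0+\sqrt{R^2-\gamma^2}\,\boldsymbol e_k$ with orthonormal $\boldsymbol e_0,\dots,\boldsymbol e_N$ and $\gamma\le R/2$, so that $\gamma_{\rm d}\ge\gamma$. A combination of $t<N$ patterns has margin at most $\gamma\big(1+(R^2-\gamma^2)/(t\gamma^2)\big)^{-1/2}$ on an unused pattern. Hence $f\ge1-\epsilon$ requires $t\ge R^2/(8\epsilon\gamma^2)$.

We turn to finite penalties, for which separability is not needed.

**Theorem 2** *Let $C_{\rm p}<\infty$ and $0<\delta\le1$, and run Algorithm 1 with $n=\lceil\log_2(8/\delta)\rceil$. With probability at least $9/10$ all of the following hold. The number of updates satisfies*

$$t_{\rm c}\le t_*\equiv5120\,\frac{R^2\mathcal J_{\rm opt}}\delta+40\,\frac{\mathcal J_{\rm opt}}{C_{\rm p}}\log_2\frac4\delta,\tag{28}$$

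*there are at most $150(t_*+n)$ fetches, and the number of epochs obeys (12) with $K=(1+R^2\mathcal J_{\rm opt})/\delta$ and $\Lambda=\ln(NK)$. The output and the final dual variables satisfy*

$$\frac{\mathcal J(\bar{\boldsymbol w})-\mathcal J_{\rm opt}}{\mathcal J_{\rm opt}}\ \le\ \frac{\mathcal J(\bar{\boldsymbol w})}{\mathcal L(\boldsymbol\alpha)}-1\ \le\ \delta.\tag{29}$$

*The first inequality in (29) is an after-running bound, valid in every run with $\mathcal L(\boldsymbol\alpha)>0$.*

**Proof** We use (19), (21), (24) and (27), which were derived for arbitrary $C_{\rm p}$. Here $8/\delta\le2^n<16/\delta$, and (4) gives $b_i\le2^{i+2}R^2+1/C_{\rm p}$. Thus

$$\bar t\le40\mathcal J_{\rm opt}\big(2^{n+3}R^2+(n-2)/C_{\rm p}\big)\le t_*,$$

which bounds the updates and the fetches. Since $\kappa\le16K$ and $n=O(K^{1/4})$, (24) implies (12). The first inequality of (29) is weak duality. The second follows from (19), because $(1-2^{-n})^{-4}\le(1-\delta/2)^{-1}\le1+\delta$. □

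**Remark 3** At accuracy $\delta$, the bound in Theorem 2 of Panagiotakopoulos & Tsampouka (2010) is of order at least $NC_{\rm p}R^2/\delta^2+N/\delta$. In (28), $NC_{\rm p}=\mathcal J(\boldsymbol0)$ is replaced by $\mathcal J_{\rm opt}$, and both terms depend more weakly on $\delta$.

Finally, we show that the exponent in (12) cannot be lowered, even if many more fetches are allowed. The datasets contain a chain of differences, as in the constructions of Carmon et al. (2021) and Kornowski & Shamir (2024). We shrink the links of the chain and cover them with noise, so that probes cannot locate them.

**Theorem 3** *Let $0<\epsilon\le1/2$, $0<\gamma\le R/2$ and $K=R^2/(\epsilon\gamma^2)$. Let the integers $T\ge0$, $S\ge1$ and $N$ satisfy*

$$T+2\le K^{1/4}/4,\qquad N>400SK^2.\tag{30}$$

*In every sufficiently high dimension the following holds. For each randomised algorithm using at most $T$ epochs and $S$ fetches, there is a dataset of $N$ patterns of length at most $R$, with $\gamma_{\rm d}\ge\gamma$, on which the algorithm attains margin $(1-\epsilon)\gamma$ with probability less than $1/4$.*

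**Proof** Scale so that $R=2$, and put

$$m=T+1,\qquad\beta=\frac1{\sqrt{8(m+1)}},\qquad h=(1+\epsilon)\gamma,\qquad\eta=\frac{3\epsilon\gamma(m+\beta)}\beta.$$

By (30), $(m+1)\eta^2\le72\epsilon^2\gamma^2(m+1)^4\le9\epsilon/8$.

*The random dataset.* We work in $\mathbb R\boldsymbol e_0\oplus\mathbb R^M$. Let $\boldsymbol v_1,\dots,\boldsymbol v_{m+1},\boldsymbol z_1,\dots,\boldsymbol z_{N-1}\in\mathbb R^M$ have independent Gaussian coordinates of mean $0$ and variance $1/M$. Each index $k<N$ independently receives a *type*. It equals each of $1,\dots,m$ with probability $p=2K/(m(N-1))$, and equals $0$ with the remaining probability, which is at least $1/2$. Set

$$\boldsymbol y_N=(h-\eta)\boldsymbol e_0+\boldsymbol v_1,\qquad\boldsymbol y_k=\begin{cases}h\boldsymbol e_0+\boldsymbol z_k&\text{for type }0,\\ h\boldsymbol e_0+\boldsymbol z_k+\beta(\boldsymbol v_{j+1}-\boldsymbol v_j)&\text{for type }j\ge1.\end{cases}$$

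Below, $o(1)$ denotes quantities tending to zero in probability as $M\to\infty$, uniformly over algorithms. The Gram matrix of the $\boldsymbol v_j$ and $\boldsymbol z_k$ is the identity up to $o(1)$. So all squared lengths are at most $9/4+1+1/8+o(1)$. The vector $\boldsymbol e_0+\eta\sum_j\boldsymbol v_j$ has inner product $h+o(1)$ with every pattern, and its squared length is at most $1+9\epsilon/8+o(1)$. As $1+9\epsilon/8<(1+\epsilon)^2$, the dataset meets the requirements of the theorem with probability tending to $1$.

By averaging, it now suffices to show that a deterministic algorithm succeeds on this random dataset with probability at most $0.21+o(1)$.

*Extra information.* We give the algorithm $\boldsymbol v_1$ and all the $\boldsymbol e_0$ components. By Gram–Schmidt orthogonalisation we may then assume that it uses exactly $T$ epochs, with orthonormal vectors $\boldsymbol w_1,\dots,\boldsymbol w_T\in\mathbb R^M$. Phase $i$, for $0\le i\le T$, is the period in which exactly $i$ epochs have been completed. At the start of phase $i\ge1$ we reveal $\boldsymbol v_{i+1}$ and the indices of type $i$. If in phase $i$ the algorithm requests a pattern of type greater than $i$, we *interrupt* the run before delivering it. Consequently, before phase $j-1$ the vector $\boldsymbol v_j$ affects the run only through the numbers $\boldsymbol v_j\cdot\boldsymbol w_l$.

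We shall use the following consequence of rotational invariance. Suppose that independent standard Gaussian vectors are observed along orthonormal directions, each direction being chosen from the earlier observations and from independent information. Then the observations are independent standard normal variables. Given them, the remaining components are independent standard Gaussian vectors in the orthogonal complement.

*Interruption is unlikely.* For $k<N$ and $1\le j\le m$, let $E_{kj}$ be the event that pattern $k$ is requested in one of the phases $0,\dots,j-1$, with no earlier interruption. Write $P_0$ and $P_j$ for probability conditional on $k$ having type $0$ and type $j$. For $l<j$ put

$$\xi_l=\sqrt M\,\boldsymbol v_j\cdot\boldsymbol w_l,\qquad\xi'_l=\sqrt M\,\boldsymbol v_{j+1}\cdot\boldsymbol w_l,\qquad\zeta_l=\sqrt M\,\boldsymbol y_k\cdot\boldsymbol w_l.$$

Until $k$ is requested or the run is interrupted, these are independent standard normal variables under $P_0$. Under $P_j$ the only change is that $\zeta_l$ is shifted by $\beta(\xi'_l-\xi_l)$. If the request or the interruption comes early, we complete the list with independent triples of the same respective law.

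Given the triples, the probability of $E_{kj}$ is the same under $P_0$ and $P_j$. Indeed, the event is determined by the triples, the other types, the other Gaussian vectors, and the remaining component of $\boldsymbol v_j$ revealed in phase $j-1$. Their conditional law does not depend on which of the two types $k$ has, and the announcements of the types $1,\dots,j-1$ do not distinguish the two cases.

The likelihood ratio of the triples has second moment under $P_0$ equal to

$$\mathbb E\exp\Big(\beta^2\sum_{l<j}(\xi'_l-\xi_l)^2\Big)=(1-4\beta^2)^{-(j-1)/2}\le2.$$

The Cauchy–Schwarz inequality therefore gives $P_j(E_{kj})\le\sqrt{2P_0(E_{kj})}\le2\sqrt{\Pr(E_{kj})}$. There are at most $S$ requests, so $\sum_k\Pr(E_{kj})\le S$. Hence

$$\Pr(\text{interruption})\le\sum_{j,k}pP_j(E_{kj})\le2mp\sqrt{S(N-1)}=4K\sqrt{\frac S{N-1}}\le\frac15.$$

*An uninterrupted run fails.* The unit output $\boldsymbol u$ of such a run depends on $\boldsymbol v_{m+1}=\boldsymbol v_{T+2}$ only through $T$ observations. Regarding $\boldsymbol u$ as supplying one more direction of observation, we get

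$$\mathbb E\big[(\boldsymbol u\cdot\boldsymbol v_{m+1})^2;\ \text{no interruption}\big]\le(T+1)/M.$$

Thus $\boldsymbol u\cdot\boldsymbol v_{m+1}=o(1)$.

Each type $j\ge1$ occurs $2K/m$ times in expectation. By Chebyshev's inequality, all of them occur at least $K/m$ times except with probability $2m^2/K$. This is less than $0.01$, since (30) implies $m^2\le\sqrt K/16$ and $K\ge8^4$.

Give $\boldsymbol y_N$ the weight $\beta/(m+\beta)$, and spread the weight $1/(m+\beta)$ evenly over the patterns of each type $j\ge1$. The links telescope, and the resulting convex combination is

$$(1-2\epsilon)\gamma\,\boldsymbol e_0+\frac\beta{m+\beta}\boldsymbol v_{m+1}+\bar{\boldsymbol z},\qquad\|\bar{\boldsymbol z}\|^2\le\frac1K+o(1)=\frac{\epsilon\gamma^2}4+o(1),$$

where $\bar{\boldsymbol z}\perp\boldsymbol e_0$ is the corresponding combination of the $\boldsymbol z_k$. The margin of $\boldsymbol u$ cannot exceed its inner product with this vector, which is at most $\gamma\sqrt{(1-2\epsilon)^2+\epsilon/4}+o(1)$. The square root is strictly less than $1-\epsilon$, because $2\epsilon-3\epsilon^2\ge\epsilon/2$. The probability of success is therefore at most $0.2+0.01+o(1)$. □

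**Remark 4** Take $S$ of order $K$ and $N$ polynomial in $K$, subject to (30). Then Theorems 1 and 3 determine the number of epochs within a factor $O((\ln K)^{3/4})$. Theorem 3 concerns the two kinds of access defined in Section 2. It does not cover algorithms that form sums of unfetched patterns, or that are charged a single epoch for a pass in which the vector changes.

**Remark 5** Randomisation is essential, as an adaptation of the one-sided argument of Kornowski & Shamir (2024) shows. With $\epsilon,\gamma,K$ as in Theorem 3, let a deterministic algorithm use $T$ epochs and fewer than $N$ fetches. Answer every new fetch in phase $i$ with

$$\gamma\sqrt{1-2\epsilon}\,\boldsymbol e_0+\tfrac{\sqrt3}2R\,\boldsymbol v_i,$$

where $\boldsymbol v_i$ is a unit vector orthogonal to $\boldsymbol e_0$, to the earlier $\boldsymbol v$'s and to the epoch vectors used so far. The patterns never fetched receive a last such vector, orthogonal to the output as well. All answers are consistent, and the output has margin at most $\gamma\sqrt{1-2\epsilon}<(1-\epsilon)\gamma$. Yet $\gamma_{\rm d}\ge\gamma$ whenever $T+2\le3K/8$. Deterministic algorithms thus need $\Omega(K)$ epochs.

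## 4. Implementation

The clock requires no discretisation. Between admissions $\boldsymbol a$ is constant, so within a window $d_k$ and $\hat d_k$ are linear in $\tau$ and $\|\boldsymbol r\|^2$ is quadratic. The next event is found by solving these scalar equations. No optimisation routine other than the rule (2) is called.

For every fetched pattern we store $\boldsymbol a\cdot\boldsymbol y_k$ and $\boldsymbol s\cdot\boldsymbol y_k$. This costs two inner products at the fetch and one per subsequent update. The numbers $\boldsymbol g_l\cdot\boldsymbol r$ are obtained from the stored $\boldsymbol g_l\cdot\boldsymbol y_k$. On the event of Theorem 1, the total number of inner products in the feature space is therefore

$$\tilde O(NK^{1/4})+O(K^2).$$

In addition, the estimates (9) are refreshed after each admission and at each new window. Each refresh takes $O(Nq_j)$ scalar operations, independently of $M$.

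The theorems bound updates and accesses to the data. We claim no improvement in total arithmetic over methods that read and sketch individual entries, such as that of Carmon et al. (2024). The probes require an explicit feature space. A run that misses the required accuracy is recognised from (13) or (29) and can be repeated. The constants have not been optimised, and we report no experiments.

## 5. Conclusions

Unlearning bounds the squared displacement of the weight vector by the progress made in the dual problem. Together with averaging and random probes, this lets the Margin Perceptron find its $O(K)$ updates within $\tilde O(K^{1/4})$ epochs, and it gives corresponding bounds for the 1-norm soft margin. For the hard margin, and for algorithms that use epochs and single patterns, the first order is optimal and the second is optimal up to logarithms. It remains open whether fewer than $NK^{1/4}$ inner products suffice when each pattern may be tested with vectors of its own.
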